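# Consensus ADMM with a Penalty Budget: An O(1/k) Rate with Logarithmic Dependence on the Number of Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu et al. (2017) proved that consensus ADMM keeps its ergodic $O(1/k)$ rate when each node adapts its own penalty parameter. Their constant is smallest when no adaptation takes place, and it can grow polynomially with the number $N$ of nodes. We show that moving a fixed total penalty among the nodes replaces these polynomial factors by logarithms. The ADMM steps are unchanged, and only convexity and a saddle point are assumed. On convex feasibility problems, the largest consensus error after $k$ iterations is $O(\log N/k)$, whereas every predetermined penalty schedule has worst-case error $\Omega(\min\{1,\sqrt N/k\})$. Our bounds are optimal among deterministic penalty rules up to the logarithms.

## 1 Introduction

Distributed versions of the alternating direction method of multipliers (ADMM) address the consensus problem

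$$\min_{u_1,\dots,u_N,\,v\in\mathbb R^d}\ \sum_{i=1}^N f_i(u_i)+g(v)\quad\text{subject to}\quad u_i=v,\tag{1}$$

where node $i$ holds $f_i$ and a server holds $g$ (Boyd et al., 2011). Throughout, these functions are closed, proper and convex, and the Lagrangian of (1) has a saddle point, with solution $v^*$ and multipliers $\lambda_i^*$. For a starting point $(v^0,\lambda^0)$ we write

$$R=\|v^*-v^0\|,\qquad G_i=\|\lambda_i^*-\lambda_i^0\|,\qquad G=\sum_iG_i .$$

Each node has a penalty parameter $\tau_i$. With constant penalties of total $S=\sum_i\tau_i$, the classical ergodic rate is governed by $SR^2+\sum_iG_i^2/\tau_i$ (He & Yuan, 2012). The best way to divide $S$ is $\tau_i\propto G_i$, which makes the second term $G^2/S$, but this requires knowing the solution. Equal penalties inflate that term by the factor

$$\kappa=N\sum_iG_i^2\big/G^2\in[1,N].$$

The factor is of order $N$ when a few nodes carry the active constraints.

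Node-specific adaptive rules aim to handle such heterogeneity (Song et al., 2016; Xu et al., 2017). The main theorem of Xu et al. gives an $O(1/k)$ rate whenever the relative changes of the penalties are summable. Its bound is the one for the initial penalties plus a charge for changing them, so it cannot show that adaptation helps.

We prove a rate, for the same iteration, average and gap function, in which adaptation does help. The rule that achieves it, *budgeted consensus ADMM* (BCADMM), takes only the total $S$ as input, as ordinary ADMM takes one penalty. For $\lambda^0=0$, the errors after $l$ iterations compare as follows, up to absolute constants.

| | Equal constant penalties | BCADMM |
|---|---|---|
| Objective error | $\big(SR^2+\kappa\,G^2/S\big)/l$ | $\big(SR^2+(1+\ln\kappa)^2G^2/S\big)/l$ |
| Largest consensus error when $G=0$ | $R\sqrt N/l$ | $R(1+\ln N)/l$ |

We then show that no predetermined schedule avoids the factor $\sqrt N$, and that no deterministic rule improves on BCADMM by more than logarithmic factors.

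## 2 Related work

Convergence with varying penalties goes back to He et al. (2000). Gonçalves et al. (2017) give pointwise and ergodic rates for variable metrics. Lorenz & Tran-Dinh (2019), Atenas et al. (2025) and Lin et al. (2026) prove convergence under summable changes. Xiao & Razaviyayn (2026) allow nonsummable changes of a scalar penalty when the iterates are bounded, with a residual bound that increases with the total change. All of these analyses treat adaptation as a perturbation.

Adaptive penalties have faster guarantees under additional structure, such as partial strong convexity (Tang & Toh, 2023) or an identified active set (Zaupa & Johansson, 2026). Ran (2023) selects a scalar penalty by optimizing a worst-case bound. We know of no earlier proof that node-specific adaptation improves the worst-case dependence on $N$ for general convex problems.

Several of our ingredients have precedents. Competing with the best diagonal metric of a given trace is the idea behind AdaGrad (Duchi et al., 2011), which Kwon (2025) applies to fixed-point iterations. Ivgi et al. (2023) set stepsizes from the largest distance to the starting point. Dual steps proportional to the multipliers appear in the exponential multiplier method (Tseng & Bertsekas, 1993). Logarithmic dependence on the number of constraints or coordinates is familiar from non-Euclidean methods (Nemirovski, 2004; Nesterov, 2005; Wang & Banerjee, 2014). Those methods change the subproblems, whereas we obtain the effect from the penalties of Euclidean ADMM, with no bound on the domains.

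## 3 Consensus ADMM

With positive penalties $\tau_i^k$, iteration $k\ge0$ computes

$$u_i^{k+1}=\arg\min_{u}\ f_i(u)+\tfrac{\tau_i^k}{2}\big\|v^k-u+\lambda_i^k/\tau_i^k\big\|^2,\tag{2}$$

$$v^{k+1}=\arg\min_v\ g(v)+\sum_i\tfrac{\tau_i^k}{2}\big\|v-u_i^{k+1}+\lambda_i^k/\tau_i^k\big\|^2,\tag{3}$$

$$\lambda_i^{k+1}=\lambda_i^k+\tau_i^kr_i^{k+1},\qquad r_i^{k+1}=v^{k+1}-u_i^{k+1}.\tag{4}$$

Define the intermediate multiplier

$$\hat\lambda_i^{k+1}=\lambda_i^k+\tau_i^k(v^k-u_i^{k+1})=\lambda_i^{k+1}-\tau_i^k(v^{k+1}-v^k).$$

The optimality conditions of (2) and (3) are then

$$\hat\lambda_i^{k+1}\in\partial f_i(u_i^{k+1}),\qquad-\sum_i\lambda_i^{k+1}\in\partial g(v^{k+1}).\tag{5}$$

## 4 Convergence analysis

This section states conditions on the penalties and derives the rate from them. Section 5 gives a rule that meets the conditions.

### 4.1 The metric of diagonal penalties

Let $y=(u,v)$, $z=(u,v,\lambda)$ and $S_k=\sum_i\tau_i^k$. Iteration $k$ is measured in the seminorm

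$$\|z\|_{H^k}^2=S_k\|v\|^2+\sum_i\|\lambda_i\|^2/\tau_i^k .$$

Its primal part depends only on the total penalty. Moving penalty from one node to another therefore changes only the dual part. Our analysis rests on this feature of consensus problems.

### 4.2 Preliminaries

**Notation.** Let $\phi(y)=\sum_if_i(u_i)+g(v)$ and $\mathcal L(y,\lambda)=\phi(y)+\sum_i\langle\lambda_i,v-u_i\rangle$. Fix a saddle point $z^*$, so that $u_i^*=v^*$, $\lambda_i^*\in\partial f_i(v^*)$ and $-\sum_i\lambda_i^*\in\partial g(v^*)$. Put

$$\tilde z^k=(u^k,v^k,\hat\lambda^k),\qquad\bar z^l=\frac1l\sum_{k=1}^l\tilde z^k,\qquad\xi_i^k=\lambda_i^k-\lambda_i^0 .$$

We use three further quantities:

$$E_i^l=\sum_{k=1}^lr_i^k=l(\bar v^l-\bar u_i^l),\qquad\Phi_k=\sum_i\frac{\|\xi_i^k\|^2}{\tau_i^k},\qquad\delta_k=\sum_i\frac{\|\xi_i^k\|^2}{\tau_i^{k-1}}-\Phi_k .$$

These are the accumulated residual, the dual energy relative to the starting point, and the energy removed by the $k$th penalty update.

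**Variational inequality formulation.** For $z$ with $\phi(y)<\infty$, define the gap

$$\mathcal G(z';z)=\mathcal L(y',\lambda)-\mathcal L(y,\lambda').$$

It is convex in $z'$ and nonnegative when $z=z^*$. It equals minus the variational inequality expression of Xu et al. (2017). In this notation, their Theorem 2 states that

$$\mathcal G(\bar z^l;z)\le\frac1{2l}\Big(\|z-z^0\|_{H^0}^2+C\|z-z^*\|_{H^0}^2+C\|z^1-z^*\|_{H^0}^2\Big).\tag{6}$$

Here $C=(\sum_k\eta_k^2)\prod_k(1+\eta_k^2)$ is assumed finite, and $1+\eta_k^2$ is the largest factor by which a penalty rises or falls at step $k$.

**Lemmas.** We will use the implication

$$\langle x-a,x-c\rangle\le0\ \Longrightarrow\ \|x\|^2\le\|a\|^2+\|c\|^2,\tag{7}$$

which follows from the identity $\|a\|^2+\|c\|^2-\|x\|^2=\|x-a-c\|^2-2\langle x-a,x-c\rangle$. The next lemma is the one-step estimate of He & Yuan (2012), summed in a form that is linear in $\lambda$.

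**Lemma 1.** *Let $Q_l=\sum_{k<l}\sum_i\tau_i^k\|v^k-u_i^{k+1}\|^2$. For any positive penalties, any $z$ and any $l\ge1$,*

$$2l\,\mathcal G(\bar z^l;z)+Q_l+\Phi_l+\sum_{k=1}^l\delta_k\le\sum_{k=0}^{l-1}S_k\big(\|v^k-v\|^2-\|v^{k+1}-v\|^2\big)+2\sum_i\langle\lambda_i-\lambda_i^0,E_i^l\rangle.\tag{8}$$

*Proof.* Write $\Delta v=v^{k+1}-v^k$. The subgradient inequalities for (5) give

$$\begin{aligned}\mathcal G(\tilde z^{k+1};z)&\le\sum_i\Big[\langle\lambda_i-\hat\lambda_i^{k+1},r_i^{k+1}\rangle+\langle\hat\lambda_i^{k+1}-\lambda_i^{k+1},v^{k+1}-v\rangle\Big]\\&=\sum_i\Big[\langle\lambda_i-\lambda_i^{k+1},r_i^{k+1}\rangle+\tau_i^k\langle\Delta v,v-v^{k+1}\rangle+\tau_i^k\langle\Delta v,r_i^{k+1}\rangle\Big].\end{aligned}$$

Apply the three-point identity to the first two products, using (4). Since $r_i^{k+1}-\Delta v=v^k-u_i^{k+1}$, we obtain

$$2\mathcal G(\tilde z^{k+1};z)+\sum_i\tau_i^k\|v^k-u_i^{k+1}\|^2\le\|z^k-z\|_{H^k}^2-\|z^{k+1}-z\|_{H^k}^2 .$$

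The dual part of the right side equals $\Phi_k-\Phi_{k+1}-\delta_{k+1}+2\sum_i\langle\lambda_i-\lambda_i^0,r_i^{k+1}\rangle$. Sum over $k$, and use $\Phi_0=0$ and the convexity of the gap. ∎

### 4.3 Convergence criteria

In place of a bound on how much the penalties change, we ask that they follow the multipliers.

**Assumption 1 (tracking).** There are floors $\underline\tau_i>0$ and scales $0<\rho_0\le\rho_1\le\cdots$ such that $\tau_i^0\ge\underline\tau_i$ and $\|v^0-u_i^1\|\le\rho_0$ for all $i$, and the numbers $m_i^k=\rho_k\tau_i^k$ satisfy

$$m_i^k=\max\{m_i^{k-1},\ \rho_k\underline\tau_i,\ \|\xi_i^k\|\},\qquad k\ge1.\tag{9}$$

**Assumption 2 (budget).** There are $S>0$ and a positive probability vector $\pi$ such that $\underline\tau_i=S\pi_i/2$ and $S_k=S$ for all $k$.

The vector $\pi$ is an initial guess at the division of the budget. Its default is $\pi_i=1/N$.

Under Assumption 1, $m_i^k$ is nondecreasing, $\tau_i^k\ge\underline\tau_i$, and $\|\xi_i^k\|\le m_i^k$. If a penalty rises, then $m_i^k$ exceeds the first two entries in (9). Hence

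$$\tau_i^k>\tau_i^{k-1}\ \Longrightarrow\ \|\xi_i^k\|=m_i^k.\tag{10}$$

We first show that redistributing a fixed total in this way never adds energy.

**Lemma 2.** *Under Assumption 1,*

$$\delta_k\ge\rho_k^2(S_k-S_{k-1}).\tag{11}$$

*If Assumption 2 also holds, then $\delta_k\ge0$ and*

$$\delta_k+\Big(1-\frac{\rho_{k-1}}{\rho_k}\Big)\Phi_k\ge\frac S4\big(\rho_k^2-\rho_{k-1}^2\big).\tag{12}$$

*Proof.* By convexity of $t\mapsto1/t$,

$$\delta_k\ge\sum_i\big(\|\xi_i^k\|/\tau_i^k\big)^2(\tau_i^k-\tau_i^{k-1}).$$

The ratio $\|\xi_i^k\|/\tau_i^k$ is at most $\rho_k$, and by (10) it equals $\rho_k$ when the increment is positive. So each term is at least $\rho_k^2(\tau_i^k-\tau_i^{k-1})$, which proves (11). Under Assumption 2 the right side of (11) is zero.

For (12), let $\Delta\rho=\rho_k-\rho_{k-1}$, $\Delta m_i=m_i^k-m_i^{k-1}$ and $I=\{i:\|\xi_i^k\|=m_i^k\}$. For $i\notin I$, (9) and $m_i^{k-1}\ge\rho_{k-1}\underline\tau_i$ give $\Delta m_i\le\underline\tau_i\Delta\rho$. Since $\sum_i\Delta m_i=S\Delta\rho$ and $\sum_i\underline\tau_i=S/2$,

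$$X:=\sum_{i\in I}\Delta m_i\ge S\Delta\rho/2 .$$

The left side of (12) equals

$$\rho_{k-1}\sum_i\|\xi_i^k\|^2\Big(\frac1{m_i^{k-1}}-\frac1{m_i^k}\Big)\ge\rho_{k-1}\sum_{i\in I}\Big(\Delta m_i+\frac{(\Delta m_i)^2}{m_i^{k-1}}\Big)\ge\rho_{k-1}X+\frac{X^2}S .$$

The last step is Cauchy–Schwarz with $\sum_im_i^{k-1}=S\rho_{k-1}$. Substituting the bound on $X$ gives (12). ∎

The scale $\rho_k$ records the past maxima of all nodes. It might therefore grow large as a bounded amount of energy passes from node to node. The next lemma rules this out.

**Lemma 3.** *Let Assumptions 1 and 2 hold. If $b\ge\rho_0$ and $\Phi_k+\sum_{t=1}^k\delta_t\le Sb^2$ for all $k\le l$, then $\rho_l\le7b/\sqrt5$.*

*Proof.* Put $Z_k=Sb^2-\sum_{t=1}^k\delta_t$, so that $0\le\Phi_k\le Z_k\le Sb^2$. By (12),

$$Z_{k-1}-\frac{\rho_{k-1}}{\rho_k}Z_k\ge\frac S4\big(\rho_k^2-\rho_{k-1}^2\big),\qquad1\le k\le l.$$

This implies $\rho_k^2\le\rho_{k-1}^2+4b^2$. After division by $\rho_{k-1}$, it also shows that $\rho_k+2Z_k/(S\rho_k)$ is nonincreasing.

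We may suppose $\rho_l>b$. Let $j\ge1$ be the first index with $\rho_j>b$. Then $\rho_j\le\sqrt5\,b$, and

$$\rho_l\le\rho_j+2b^2/\rho_j\le\max\{3,\ 7/\sqrt5\}\,b=7b/\sqrt5,$$

because the middle expression is convex in $\rho_j\in[b,\sqrt5\,b]$. ∎

The logarithm comes from the following estimate. It says that a node accumulates residual only while its penalty grows geometrically.

**Lemma 4.** *Let Assumption 1 hold. Suppose $\{v^0,\dots,v^l\}$ has diameter at most $D$, and let $K>0$ satisfy $K^2\ge(D+\rho_l)^2+(D+\rho_0+\rho_l)^2$. Then*

$$\|E_i^l\|\le2\rho_l+\int_{m_i^0}^{m_i^l}\min\Big\{\frac1{\underline\tau_i},\frac Kt\Big\}\,dt.\tag{13}$$

*Proof.* We drop the index $i$. For $1\le k\le l$, set

$$x=\frac{\xi^k}{\tau^{k-1}},\qquad a=v^k-v^{k-1}+\frac{\hat\lambda^1-\lambda^0}{\tau^{k-1}},\qquad c=v^k-u^1+\frac{\xi^{k-1}}{\tau^{k-1}} .$$

Then $\hat\lambda^k-\hat\lambda^1=\tau^{k-1}(x-a)$ and $u^k-u^1=c-x$. Monotonicity of $\partial f_i$ gives $\langle x-a,x-c\rangle\le0$.

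Since $\|\hat\lambda^1-\lambda^0\|\le\tau^0\rho_0\le m^{k-1}$, we have $\|a\|\le D+\rho_l$. Also $\|c\|\le D+\rho_0+\rho_l$. By (7),

$$\|\xi^k\|/\tau^{k-1}\le K.\tag{14}$$

Summation by parts in (4) gives

$$E^l=\frac{\xi^l}{\tau^l}+\sum_{k=1}^l\xi^k\Big(\frac1{\tau^{k-1}}-\frac1{\tau^k}\Big).$$

The first term has norm at most $\rho_l$. If $\tau^k\le\tau^{k-1}$, the $k$th summand has norm at most $\rho_k-m^k/\tau^{k-1}\le\rho_k-\rho_{k-1}$. These summands contribute at most $\rho_l$ in total.

If $\tau^k>\tau^{k-1}$, then $\|\xi^k\|=m^k$ by (10), and the summand has norm

$$m^k/\tau^{k-1}-\rho_k\le(m^k-m^{k-1})/\tau^{k-1}.$$

In this case (14) gives $1/\tau^{k-1}\le\min\{1/\underline\tau,\,K/t\}$ for every $t\in[m^{k-1},m^k]$. These summands are therefore bounded by the integral in (13). ∎

To state the main results, fix a multiplier $\lambda$ and let $M=\sum_i\|\lambda_i-\lambda_i^0\|$ and $p_i=\|\lambda_i-\lambda_i^0\|/M$. Define

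$$\Gamma(\lambda)=M\Big(2+\sum_ip_i\ln\frac{p_i}{\pi_i}\Big),\qquad\beta=\max\Big\{\rho_0,\ R+\frac{16\,\Gamma(\lambda^*)}S\Big\},$$

with $\Gamma(\lambda^0)=0$. For BCADMM, Proposition 1 below shows that $\beta$ always equals the second entry of the maximum. Under Assumption 2, $(\tau_i^k/S)_i$ is a probability vector, so Gibbs' inequality gives

$$\sum_i\|\lambda_i-\lambda_i^0\|\Big(2+\ln\frac{\tau_i^k}{S\pi_i}\Big)\le\Gamma(\lambda).\tag{15}$$

**Theorem 1.** *Under Assumptions 1 and 2, for every node $i$ and every $l\ge1$,*

$$\|\bar v^l-\bar u_i^l\|\le\frac{8\beta}l\Big(2+\ln\frac{\tau_i^l}{S\pi_i}\Big)\le\frac{8\beta}l\Big(2+\ln\frac1{\pi_i}\Big).\tag{16}$$

*Moreover, $\rho_l\le4\beta$ and $\sum_{k\ge1}\|z^{k+1}-z^k\|_{H^k}^2\le S\beta^2$.*

*Proof.* Fix $l$ and put

$$W_k=S\|v^k-v^*\|^2+\Phi_k+\sum_{t=1}^k\delta_t,\qquad b=\max\Big\{\rho_0,\ \max_{0\le k\le l}\sqrt{W_k/S}\Big\}.$$

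All terms of $W_k$ are nonnegative by Lemma 2. Thus $\{v^0,\dots,v^l\}$ has diameter at most $2b$, and Lemma 3 gives $\rho_l\le7b/\sqrt5<3.2b$. Since

$$(2+7/\sqrt5)^2+(3+7/\sqrt5)^2<64,$$

Lemma 4 applies with $K=8b$ at every horizon $k\le l$.

Let $w=\tau_i^k/(S\pi_i)$, so that $w\ge1/2$. Then $m_i^k\le4b\tau_i^k=K\underline\tau_iw$, and the integral in (13) is at most

$$K\int_0^w\min\{1,1/t\}\,dt\le K(1.2+\ln w).$$

For $w<1$ this uses $w-\ln w\le\frac12+\ln2<1.2$. Since also $2\rho_k\le0.8K$,

$$\|E_i^k\|\le8b\Big(2+\ln\frac{\tau_i^k}{S\pi_i}\Big),\qquad k\le l.\tag{17}$$

Now take $z=z^*$ in (8). The gap is nonnegative and the primal terms telescope. With (15) and (17), we get

$$W_k+Q_k\le SR^2+16b\,\Gamma(\lambda^*),\qquad0\le k\le l.\tag{18}$$

So either $b=\rho_0$ or $b^2\le R^2+16b\,\Gamma(\lambda^*)/S$. In both cases $b\le\beta$. This proves (16) and the bound on $\rho_l$.

Finally, (18) gives $Q_l\le SR^2+16\beta\,\Gamma(\lambda^*)\le S\beta^2$. For $k\ge1$,

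$$\sum_i\tau_i^k\|v^k-u_i^{k+1}\|^2=\|z^{k+1}-z^k\|_{H^k}^2-2\Big\langle\sum_i(\lambda_i^{k+1}-\lambda_i^k),\,v^{k+1}-v^k\Big\rangle .$$

The inner product is nonpositive by (5) and the monotonicity of $\partial g$. Summing over $k$ proves the last claim. ∎

**Theorem 2.** *Under Assumptions 1 and 2, for every $z$ and every $l\ge1$,*

$$\mathcal G(\bar z^l;z)\le\frac1l\Big(\frac S2\|v-v^0\|^2+8\beta\,\Gamma(\lambda)\Big).\tag{19}$$

*If $\lambda^0=0$, then also*

$$-\frac{8\beta\,\Gamma(\lambda^*)}l\le\phi(\bar y^l)-\phi(y^*)\le\frac{SR^2}{2l}.\tag{20}$$

*Proof.* By (15) and (16), $\sum_i\|\lambda_i-\lambda_i^0\|\,\|E_i^l\|\le8\beta\,\Gamma(\lambda)$. Insert this in (8) and drop the nonnegative terms $Q_l$, $\Phi_l$ and $\delta_k$ to get (19).

The upper bound in (20) is (19) at $z=(y^*,0)$. The lower bound follows from $\mathcal L(\bar y^l,\lambda^*)\ge\phi(y^*)$ and the same estimate of the accumulated residuals. ∎

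**Comparison with (6).** Suppose a method covered by (6) starts from the penalties $S\pi_i$. Even when $C=0$, the dual term of (6) is

$$\sum_i\frac{\|\lambda_i-\lambda_i^0\|^2}{S\pi_i}=\kappa(\lambda)\frac{M^2}S,\qquad\kappa(\lambda)=\sum_i\frac{p_i^2}{\pi_i}\ge1 .$$

When $\beta=R+16\Gamma(\lambda^*)/S$, Young's and Jensen's inequalities give

$$8\beta\,\Gamma(\lambda)\le4SR^2+\frac{68\,\Gamma(\lambda)^2+64\,\Gamma(\lambda^*)^2}S,\qquad\Gamma(\lambda)^2\le\big(2+\ln\kappa(\lambda)\big)^2M^2.\tag{21}$$

Thus $\kappa$ is replaced by its squared logarithm, and the adaptivity charge $C$ is replaced by an absolute constant. Because $(2+\ln\kappa)^2\le4\kappa$, (19) always implies a bound of the form (6) with absolute constants and with $z^0$ in place of $z^1$. Moreover, (19) grows only linearly in $\lambda$ and holds for all profiles $p$ at once.

## 5 Budgeted Consensus ADMM (BCADMM)

We now enforce Assumptions 1 and 2 without any knowledge of the solution.

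### 5.1 Penalty rule

After computing $\lambda^k$, let $a_i=\max\{\rho_{k-1}\tau_i^{k-1},\|\lambda_i^k-\lambda_i^0\|\}$ and set

$$\tau_i^k=\max\Big\{\frac{S\pi_i}2,\ \frac{a_i}{\rho_k}\Big\},\qquad\text{with }\rho_k\text{ chosen so that }\sum_i\tau_i^k=S.\tag{22}$$

As a function of $\rho_k$, the sum is continuous, is at least $S$ at $\rho_{k-1}$, and decreases strictly until it reaches $S/2$. So $\rho_k$ exists, is unique, and is at least $\rho_{k-1}$. Multiplying (22) by $\rho_k$ gives (9).

Each node sends one extra number per iteration, and the server finds $\rho_k$ by sorting the ratios $a_i/\pi_i$.

### 5.2 Initial penalties and convergence

Let $h_i(\tau)$ be the value of $\|v^0-u_i^1\|$ when the first step (2) uses the penalty $\tau$. The initialization gives half of the budget to the nodes where this value is largest.

> **Algorithm 1: BCADMM**
>
> **Input:** $v^0$, $\lambda^0$, $S>0$, and $\pi$ (uniform by default).
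>
> 1. Set $\tau_i=S\pi_i/2$ for all $i$.
> 2. While $\sum_j\tau_j<S$, select a node $i$ maximizing $h_i(\tau_i)$ and add $\min\{\tau_i,\,S-\sum_j\tau_j\}$ to $\tau_i$.
> 3. Run (2)–(4) with $\tau^0=\tau$, and set $\rho_0=\max_i\|v^0-u_i^1\|$.
> 4. If $\rho_0=0$, set $\rho_0=\|v^1-v^0\|$. If this is also zero, stop: by (5), the starting point is a saddle point.
> 5. For $k=1,2,\dots$, compute $\tau^k$ from (22) and run (2)–(4).

Step 2 needs $h_i$ only at the values $2^jS\pi_i/2<S$ with $j\ge0$. Node $i$ can compute these with at most $\lceil\log_2(2/\pi_i)\rceil$ local solves and send them in one message.

**Proposition 1.** *Unless it stops in step 4, Algorithm 1 satisfies Assumptions 1 and 2, and $\rho_0\le R+4G/S$. Hence Theorems 1 and 2 hold for every saddle point, with*

$$\beta=R+16\,\Gamma(\lambda^*)/S .$$

*Proof.* The assumptions hold by construction. Let $q=v^0-u_i^1$ for the penalty $\tau$, so that $\lambda_i^0+\tau q\in\partial f_i(v^0-q)$. Monotonicity against $(v^*,\lambda_i^*)$ and (7) give

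$$h_i(\tau)\le R+G_i/\tau.\tag{23}$$

If $q'$ corresponds to another penalty $\tau'$, monotonicity gives $\langle\tau q-\tau'q',q-q'\rangle\le0$. By Cauchy–Schwarz, $(\|q\|-\|q'\|)(\tau\|q\|-\tau'\|q'\|)\le0$. So $h_i$ is nonincreasing.

Let $h$ be the maximum at the last selection in step 2. Then $\max_ih_i(\tau_i^0)\le h$, and every selection was made at a value at least $h$. Suppose $h>R$. By (23), a node has $\tau_i\le G_i/(h-R)$ whenever it is selected. Therefore

$$\tau_i^0\le S\pi_i/2+2G_i/(h-R)\quad\text{for all }i.$$

Summing over $i$ gives $h\le R+4G/S$, which also holds when $h\le R$.

If step 4 resets $\rho_0$, then $q=v^0-v^1$ satisfies $Sq-\sum_i\lambda_i^0\in\partial g(v^0-q)$. The argument for (23) gives $\|q\|\le R+G/S$. The formula for $\beta$ now follows from $\Gamma(\lambda^*)\ge2G$. ∎

The sequences $\rho_k$ and $m_i^k\le S\rho_k$ are positive, nondecreasing and bounded. Each $\ln\tau_i^k$ therefore has finite variation, so BCADMM satisfies the summability condition of Xu et al. without imposing it.

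### 5.3 Adapting the total on a bounded domain

When a bound on the domain is known, the budget can be dropped and each node can act alone.

**Theorem 3.** *Suppose $\operatorname{dom}g$ contains $v^0$ and has diameter at most $D>0$. Given any $\underline\tau_i>0$, let $\tau_i^0$ be the first of $\underline\tau_i,2\underline\tau_i,4\underline\tau_i,\dots$ at which $h_i\le2D$, and set*

$$\tau_i^k=\max\big\{\tau_i^{k-1},\ \|\lambda_i^k-\lambda_i^0\|/(2D)\big\}.$$

*Then $\tau_i^0\le\max\{\underline\tau_i,2G_i/D\}$. For every $z$, with $M_i=\|\lambda_i-\lambda_i^0\|$ and $\ln_+=\max\{\ln,0\}$,*

$$\mathcal G(\bar z^l;z)\le\frac1l\sum_i\Big[\frac{D^2\tau_i^0}2+DM_i\Big(4+6\ln_+\frac{4M_i}{D\tau_i^0}\Big)\Big].$$

*Proof.* The bound on $\tau_i^0$ follows from (23) and $R\le D$. Assumption 1 holds with $\rho_k\equiv2D$.

Since $S_k$ is nondecreasing, summation by parts bounds the primal sum in (8) by $D^2S_l$. By (11), $\sum_{k\le l}\delta_k\ge4D^2(S_l-S_0)$. Lemma 4 with $K=6D$ gives $\|E_i^l\|\le4D+6D\ln(\tau_i^l/\tau_i^0)$. Hence

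$$2l\,\mathcal G(\bar z^l;z)\le\sum_i\Big[D^2\tau_i^0+8DM_i+12DM_i\ln\frac{\tau_i^l}{\tau_i^0}-3D^2(\tau_i^l-\tau_i^0)\Big].$$

Over $\tau_i^l\ge\tau_i^0$, the bracket is largest at $\max\{\tau_i^0,4M_i/D\}$. Evaluate it there and drop its last term. ∎

An initial penalty that is too small thus costs a logarithm, where (6) pays its reciprocal.

## 6 Lower bounds

We write $\iota$ for the indicator function of a set or condition.

### 6.1 Predetermined penalties

Consider feasibility problems started at $\lambda^0=0$, so that $\lambda^*=0$ and $G=0$. With uniform $\pi$ and any $S$, Theorem 1 and Proposition 1 give

$$\max_i\|\bar v^l-\bar u_i^l\|\le8R(2+\ln N)/l.\tag{24}$$

For equal constant penalties, (8) gives $\Phi_l\le SR^2$ and hence the bound $R\sqrt N/l$. We show that the factor $\sqrt N$ is unavoidable without feedback.

The proof views the iterates as polynomials in the data, as in Nemirovsky (1992). It uses two published facts.

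- **(A)** If a real polynomial $P$ in $N$ variables has $P(0)=1$ and $|P(x)|<1/3$ on $\{0,1\}^N\setminus\{0\}$, then $\deg P\ge\sqrt{N/6}$ (Nisan & Szegedy, 1994).
- **(B)** If a univariate polynomial of degree at most $n$ is bounded by $\epsilon$ in absolute value on $[-1,1]$, then its coefficient of $t^m$ is at most $\epsilon n^m/m!$ in absolute value (Markov, 1916).

**Theorem 4.** *Fix $N$, $l$, $R>0$, arbitrary positive penalties $\tau_i^k$, and real weights $\omega_1,\dots,\omega_l$ with sum one. There is a feasibility problem in $\mathbb R^2$, with $\lambda^0=\lambda^*=0$ and $\|v^0-v^*\|=R$, on which*

$$\max_i\Big\|\sum_{k=1}^l\omega_k(v^k-u_i^k)\Big\|\ge\frac R6\min\Big\{1,\frac{\sqrt N}{15\,l}\Big\}.$$

*Proof.* For $s\in[0,1]^N$, let $n_i=(\sqrt{s_i},\sqrt{1-s_i})$. Let $f_i$ be the indicator of the line $n_i^\perp$, and let $g$ be the indicator of $\mathbb Re_1$. The origin is a saddle point. Start at $v^0=Re_1$ and write $v^k=R\alpha_ke_1$.

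Step (2) gives $\hat\lambda_i^{k+1}=\langle n_i,\lambda_i^k+\tau_i^kv^k\rangle n_i$. Step (4) gives $\langle n_i,\lambda_i^k\rangle=R\sqrt{s_i}\sum_{t<k}\tau_i^t\alpha_{t+1}$. By (5), the first coordinate of $\sum_i\lambda_i^{k+1}$ vanishes, so

$$\alpha_{k+1}=\alpha_k-\frac1{S_k}\sum_is_i\Big(\tau_i^k\alpha_k+\sum_{t<k}\tau_i^t\alpha_{t+1}\Big),\qquad\alpha_0=1 .$$

Hence $P(s)=\sum_k\omega_k\alpha_k$ is a polynomial of degree at most $l$ with $P(0)=1$. Taking inner products with the $n_i$ shows that the error is at least $R\,|P(s)|\max_i\sqrt{s_i}$. It remains to bound

$$\epsilon=\max_{s\in[0,1]^N}|P(s)|\max_i\sqrt{s_i}$$

from below.

Let $P_j$ be the homogeneous part of $P$ of degree $j$, and let $n=2l+1$. For nonzero $x\in\{0,1\}^N$, the polynomial $tP(t^2x)$ is bounded by $\epsilon$ on $[-1,1]$. By (B),

$$|P_j(x)|\le\epsilon\,n^{2j+1}/(2j+1)!\,.$$

Set $J=\lceil\sqrt{N/6}\,\rceil$, $\sigma=\min\{1,J/(2n)\}$ and $\tilde P=\sum_{j<J}\sigma^{2j}P_j$. For $m\ge2J$ we have $(n\sigma)^m/m!\le(e/4)^m$. Therefore

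$$|\tilde P(x)|\le|P(\sigma^2x)|+\sum_{j\ge J}\sigma^{2j}|P_j(x)|\le\frac\epsilon\sigma\Big(1+\sum_{j\ge1}(e/4)^{2j+1}\Big)\le\frac{2\epsilon}\sigma .$$

Since $\tilde P(0)=1$ and $\deg\tilde P<\sqrt{N/6}$, fact (A) forces $\epsilon\ge\sigma/6$. Finally, $J/(2n)\ge\sqrt N/(15l)$. ∎

For $l\ge\sqrt N$, (24) thus beats the worst case of every predetermined schedule by a factor of order $\sqrt N/\log N$. Constant penalties satisfy the hypothesis of (6). So no theorem covering all the sequences admitted by Xu et al. can have logarithmic dependence on $N$, and a different condition on the penalties is necessary.

### 6.2 Adaptive penalties

Here a *rule* is any deterministic choice of positive penalties from the functions $f_i$ and the past iterates. The next result uses the standard chain construction (Nesterov, 2004; Arjevani & Shamir, 2015).

**Proposition 2.** *Fix $N$, $l$ and a rule, and start at $v^0=0$, $\lambda^0=0$.*

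1. *If $a,c>0$ and the rule guarantees $|\phi(\bar y^l)-\phi(y^*)|\le(aR^2+cG^2)/l$ on all problems, then $ac\ge1/16$.*
2. *For each $R>0$, some feasibility problem has $\|\bar v^l-\bar u_i^l\|\ge R/(2l)$ for all $i$.*

*Proof.* Let $d=2l$ and $R,G>0$. Put $\theta=R/\sqrt d$, $\gamma=G/\sqrt d$ and $w=(1,-1,\dots,1,-1)$. Define

$$U=\{x:x_{2j-1}=x_{2j},\ 1\le j\le l\},\qquad V=\{x:x_{2j}=x_{2j+1},\ 1\le j<l\}.$$

Take $f_i=\iota_U$ for all $i$, and consider

$$g_1=\iota_V+\gamma|x_1-\theta|,\qquad g_2=g_1+\iota\{x_d=0\},\qquad g_3=\iota_V+\iota\{x_1=\theta\}.$$

For $g_1$ and $g_3$, a saddle point is $v^*=(\theta,\dots,\theta)$, $\lambda^*=0$. It has $\|v^*\|=R$ and value $0$. For $g_2$, a saddle point is $v^*=0$, $\lambda_i^*=\gamma w/N$, because $w\in U^\perp$ and $w-e_1+e_d\in V^\perp$. It has $\sum_i\|\lambda_i^*\|=G$ and value $\gamma\theta=RG/(2l)$.

Step (2) couples only the coordinate pairs $\{2j-1,2j\}$, and step (3) only the pairs $\{2j,2j+1\}$. By induction, $u_i^k$, $v^k$ and $\lambda_i^k$ vanish beyond coordinate $2k-1$ for $1\le k\le l$. In particular, coordinate $d$ stays zero.

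The runs for $g_1$ and $g_2$ therefore coincide and have the same value $\phi(\bar y^l)$. One of the two objective errors is at least $RG/(4l)$, so $\max\{aR^2,cG^2\}\ge RG/4$. Choosing $R$ and $G$ with $aR^2=cG^2$ proves the first claim.

For $g_3$ we have $\langle w,\bar v^l-\bar u_i^l\rangle=\theta$. Hence $\|\bar v^l-\bar u_i^l\|\ge\theta/\sqrt d=R/(2l)$. ∎

By (20) and (21), BCADMM with uniform $\pi$ achieves $a=4S$ and $c=132(2+\ln N)^2/S$. As $S$ varies, it attains the whole optimal trade-off between $a$ and $c$ within a factor $O(\log^2N)$. The second claim shows that (24) is optimal within a factor $O(\log N)$.

## 7 Conclusion

Dividing a fixed total penalty according to the movement of the multipliers gives consensus ADMM an $O(1/k)$ rate with only logarithmic factors in the number of nodes. No predetermined schedule has such a rate, and no deterministic rule improves it by more than those factors.

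The analysis uses the consensus structure and does not cover arbitrary linear constraints. We have not optimized the absolute constants or tested the rule numerically, so the gain established here concerns growth in $N$. Whether the remaining logarithms are necessary is open.
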